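\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\diag}{\mathop{\textrm{diag}}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\ou}{\overline{u}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Optimality of the delay-derivative factor in the LMI condition for global stability of delayed Lotka-Volterra models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LMI condition of Kiss and Gyurkovics for the global stability of Lotka-Volterra systems contains the factor $1-\mu$, where $\mu\in(0,1)$ bounds the derivatives of the delays. We show that no larger number can replace this factor. The counterexamples are noise-free and have one delay. They consist of three competing species, or of a prey and a predator with negative intrinsic growth rate. For a predator-prey model without prey self-limitation, with predator self-limitation $a$ and delayed self-reinforcement $0\le b<a$, we prove that global stability holds for all bounded delays with $\dot\tau\le\mu$ if and only if $b\le a\sqrt{1-\mu}$. At a small distance $\Delta$ above this threshold, the logarithm of the maximum allowable delay bound is of exact order $1/\Delta$.
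\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear matrix inequalities (LMIs) give computable stability tests for population models with delays. These tests are only sufficient, so one would like to know how much better Lyapunov-Krasovskii functionals could still gain. Consider the $n$ species Lotka-Volterra model
\begin{align}\label{VL}
du_i(t)=u_i(t)\Big\{\Big[\rho_i&-\sum_{j=1}^n a_{ij}u_j(t)-\sum_{j=1}^n a^d_{ij}u_j(t-\tau_{ij}(t))\Big]dt\nonumber\\
&+\sum_{j=1}^n\sigma_{ij}(u_j(t)-u_j^*)\,dw_i(t)\Big\},\qquad i=1,\ldots,n.
\end{align}
Here $w$ is a standard Brownian motion, and $u^*$ is a positive equilibrium, i.e. $(A+A^d)u^*=\rho$ with $A=(a_{ij})$, $A^d=(a^d_{ij})$. The delays are differentiable, and
\begin{equation}\label{tau}
0<\tau_{ij}(t)\le\ot,\qquad \dot\tau_{ij}(t)\le\mu,\qquad\text{where } 0<\mu<1 .
\end{equation}
We call $u^*$ \emph{globally stable} if every solution with a positive continuous initial function tends to $u^*$ (almost surely, if noise is present).

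Let $\theta>0$ and $U^*=\diag\{u_i^*\}$. We say that \emph{condition $L(\theta)$} holds if there are positive numbers $p_i$, $q_{ij}$ such that, with $P=\diag\{p_i\}$, the quadratic form
\begin{equation}\label{Psi}
\Psi_\theta(x,y)=-x^TPAx-\sum_{i,j}p_ia^d_{ij}x_iy_{ij}+\tfrac12x^T\sigma^TPU^*\sigma x+\sum_{i,j}q_{ij}(x_j^2-\theta y_{ij}^2)
\end{equation}
is negative definite on $\mathbf R^n\times\mathbf R^{n^2}$. This LMI becomes weaker as $\theta$ increases. Kiss and Gyurkovics \cite[Theorem 2]{KG} proved that \emph{$L(1-\mu)$ implies global stability for all delays satisfying \eqref{tau}}.

Their theorem also covers distributed delays, which we set to zero. The form \eqref{Psi} is then their $\Sigma_1+\Sigma_2$ with $\mathcal T^d=\theta I$. If it is negative definite, their full LMI is satisfied by taking the weights $r_{ij}$ small and $s_{ij}$ still smaller. They assume $\rho_i>0$, but the proof does not use this, since $\rho$ disappears when the origin is shifted to $u^*$.

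The factor $1-\mu$ reflects the bound $(1-\mu)^{-1/2}$ on the $L_2$-gain of a time-varying delay (see e.g. \cite{KR}). It might therefore be an artefact of quadratic estimates, as it is for positive linear systems \cite{Briat}. \emph{We answer two questions.
\begin{itemize}
\item Does $L(\theta)$ guarantee global stability for some $\theta>1-\mu$?
\item In a model where the factor is exact, how much can be gained by using the bound $\ot$ as well?
\end{itemize}}

For constant delays, sufficient conditions of diagonal Riccati type are given in \cite{MYZ,AM}, and necessary and sufficient conditions are known for several classes of systems \cite{SHM,HS}; see \cite{Faria} for autonomous distributed delays. For time-varying delays, LMI conditions for local stability can be found in \cite{Dong}. It is also known that varying the delay can destabilize a linear equation \cite{Lou}. We know of no earlier Lotka-Volterra model in which $\sqrt{1-\mu}$ has been shown to be the true threshold. The mechanism found here is nonlinear: in the counterexamples of Theorem \ref{thm:3} the variational system remains exponentially stable.

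\section{Main results}

Throughout, $\delta=1-\mu$ and $\phi(t)=t-\tau(t)$. Under \eqref{tau} we have $\dot\phi\ge\delta$, so $\phi$ is increasing and locally absolutely continuous. The basic model is
\begin{equation}\label{PP}
\dot u=u\,[1-v-\kappa(u-\ou)],\qquad
\dot v=v\,[-m+u-av+b\,v(t-\tau(t))],
\end{equation}
where $m>0$, $0\le b<a$, $\kappa\ge0$ and $\ou=m+a-b$. Its positive equilibrium is $(\ou,1)$. Positive solutions exist for all $t\ge 0$, since $u$ grows at most exponentially, and $v$ can reach a new maximum only when $(a-b)v\le u$. Put
\[
\Delta=b-a\sqrt{\delta},\qquad V=u-\ou-\ou\ln(u/\ou)+v-1-\ln v .
\]
For $\kappa=0$, with $x=v-1$ and $y=x\circ\phi$, Volterra's function $V$ satisfies
\begin{equation}\label{dV}
\dot V=-ax^2+bxy .
\end{equation}
We refer to \eqref{PP} with $\kappa=0$, $\tau=0$ as the \emph{undelayed system}. By \eqref{dV} and LaSalle's principle, all its positive solutions tend to $(\ou,1)$.

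We first construct oscillations for $\Delta>0$. The idea is as follows. Write $b=a\delta^\gamma$. If the delay starts to grow at rate $\mu$ during a predator outbreak of size $H$, then the predator decays only like $H(Ht)^{-\gamma}$. (This is the power law of the pantograph equation \cite{KM}.) The prey is thus suppressed for a time of order $H^{1/\gamma-1}$, and the next outbreak is at least of this order. It exceeds the first one if $\gamma<1/2$, that is, if $\Delta>0$.

\begin{thm}\label{thm:1}
Let $a\sqrt{1-\mu}<b<a$ and $\eta>0$. For every sufficiently small $\kappa\ge0$ there is a smooth positive periodic delay with $-\eta\le\dot\tau\le\mu$ for which \eqref{PP} has a nonconstant positive periodic solution. For all sufficiently small $\Delta>0$ one can achieve $\max\tau\le e^{C/\Delta}$, where $C$ depends only on $m,a,\mu,\eta$.
\end{thm}
\textbf{Proof.}
Define $\gamma\in(0,1/2)$ by $b=a\delta^\gamma$, and let
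\begin{equation}\label{const}
k=\frac m{a-b},\quad M=2+\frac\mu\eta,\quad c_0=\frac1{3(1+a)},\quad
T_1=\frac\delta H\Big(\frac{c_0H}{M+k}\Big)^{1/\gamma}.
\end{equation}
Since $\gamma<1/2$, we have $T_1/H\to\infty$ as $H\to\infty$. Fix $H$ so that
\begin{equation}\label{H}
\begin{gathered}
H>\max\{2,m,M/c_0\},\qquad aH>\max\{4m,2m+2,\ou\},\qquad mT_1>10(2a+4)H,\\
2aHe^{-T_1/2}\le m/2,\qquad e^{mT_1/4}-1\ge k\,e^{mT_1/5}.
\end{gathered}
\end{equation}
For $0<T\le T_1$ let
\[
S=(1+\mu/\eta)T,\qquad \tau_T(t)=\max\{0,\min\{\mu t,\eta(S-t)\}\}.
\]
Let $W_T=(u,v)$ be the solution of \eqref{PP} with $\kappa=0$, $\tau=\tau_T$ and $W_T(0)=W^0:=(2aH,H)$. No initial function is needed, because $\phi(t)\ge0$ for $t\ge0$. We have $\phi(t)=\delta t$ on $[0,T]$, and $W_T$ solves the undelayed system for $t\ge S$. By Gronwall's inequality, $W_T$ depends continuously on $T$.

\emph{Step 1: slow decay of the predator.} From $\frac d{dt}(1/v)\le m/v+a$ we get $v\ge c_0H\ge M$ on $[0,1/H]$. The decreasing function
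\[
\underline v(t)=c_0H(Ht/\delta)^{-\gamma}-k
\]
satisfies $b\underline v(\delta t)-a\underline v(t)=m$ and $\underline v(T_1)=M$. It is smaller than $v$ on $[\delta/H,1/H]$. At a first point $t\in(1/H,T]$ with $v=\underline v$ we would have $\dot v\ge uv>0>\dot{\underline v}$, which is impossible. Hence $v\ge M$ on $[0,T]$, and
\begin{equation}\label{uS}
u(S)\le 2aH\,e^{-(M-1)T+(S-T)}=2aH\,e^{-T}.
\end{equation}

\emph{Step 2: for $T=T_1$ the next outbreak is larger.} Let $t_1=S+T_1/2$. By \eqref{H}, \eqref{uS} and $\dot u\le u$, we have $u\le m/2$ on $[S,t_1]$. There $\frac d{dt}(1/v)\ge m/(2v)+a-b$, so
\[
1/v(t_1)\ge \tfrac2k(e^{mT_1/4}-1)\ge2e^{mT_1/5}.
\]
Since $v\to1$, there is a first $t_2>t_1$ with $v(t_2)=1/2$. On $[t_1,t_2]$ we have $\dot v/v\le u\le2\dot u$. Therefore $u(t_2)\ge mT_1/10>(2a+4)H$.

Consider the maximal interval starting at $t_2$ on which $u\ge2av$ and $u\ge2aH$. It is bounded, because $u\to\ou<2aH$. On it $\dot v\ge uv/4$ and $\dot u\ge-uv$, so $u+4v>(2a+4)H$. Together with $u\ge 2av$, this gives $u>2aH$. Thus the interval ends at a point where $u=2av$ and $v>H$.

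\emph{Step 3: the return height.} On the ray $\{(2ah,h):h\ge H/2\}$ the function $V$ increases strictly with $h$. The undelayed system crosses this ray transversally, since there
\[
\frac d{dt}\ln\frac vu=u-m-1+(1-a+b)v\ge\frac u2-m-1>0 .
\]
As $T\to0$, the derivative \eqref{dV} tends to $-(a-b)(H-1)^2$ uniformly on $[0,S]$. So we can fix $T_0\in(0,T_1)$ for which $V(W_{T_0}(S))<V(W^0)$. Choose $H_0$ with $\max\{H/2,He^{-T_0}\}<H_0<H$, and let $\Gamma=\{(2ah,h):h\ge H_0\}$. By \eqref{uS}, $W_T(S)\notin\Gamma$ for $T\in[T_0,T_1]$.

For such $T$, let $R(T)$ be the value of $v$ at the first time $\Pi(T)>S$ when $W_T$ meets $\Gamma$. Put $R(T)=H_0$ if there is no such time. The function $R$ is continuous:
\begin{itemize}
\item If $R(T)>H_0$, this follows from transversality.
\item If the orbit first meets $\Gamma$ at its endpoint, then nearby orbits cross the ray near this endpoint. Those crossing below it never meet $\Gamma$, because $V$ does not increase.
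\item If the orbit misses $\Gamma$, it enters the invariant open set $\{V<\min_\Gamma V\}$. Nearby orbits do so too, without meeting $\Gamma$.
\end{itemize}
The monotonicity of $V$ and Step 2 give $R(T_0)<H<R(T_1)$. Hence there is an interval $[T_-,T_+]\subset[T_0,T_1]$ on which $R>H_0$, with
\begin{equation}\label{sign}
R(T_-)<H<R(T_+).
\end{equation}
On this interval $\Pi(T)$ is continuous, and $\Pi(T)-S$ has a positive minimum.

\emph{Step 4: closing the orbit.} Let $\tau=\varepsilon+\tau_T*\chi_\varepsilon$, where $\chi_\varepsilon$ is a smooth probability density supported in $[0,\varepsilon]$. This delay is smooth and positive, satisfies $-\eta\le\dot\tau\le\mu$, and equals $\varepsilon$ outside $[0,S+\varepsilon]$. Also $\phi(t)\ge-\varepsilon$ for $t\ge0$.

Let $t_*=1+\max\Pi$. Take a compact rectangle $\Omega$ in the open quadrant whose interior contains $W_T([0,t_*])$ for all $T\in[T_-,T_+]$. Let $\Lambda-1$ bound the norm of the right-hand side of \eqref{PP} for $\kappa=0$ when the present and delayed states are in $\Omega$. Let $\mathcal K$ be the compact convex set of $\Lambda$-Lipschitz functions $\psi:[-\varepsilon,0]\to\mathbf R^2$ with $\psi(0)=W^0$.

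For $(T,\psi)\in[T_-,T_+]\times\mathcal K$, let $W$ solve \eqref{PP} with the delay $\tau$ and the initial function $\psi$. Since $\tau-\tau_T=O(\varepsilon)$, Gronwall's inequality and the equation give
\begin{equation}\label{close}
\|W-W_T\|_{C^1[0,t_*]}=O(\varepsilon+\kappa)\quad\text{uniformly in }(T,\psi).
\end{equation}
For all small $\varepsilon$ and $\kappa$, the function $W$ is therefore $\Lambda$-Lipschitz. It crosses $\Gamma$ at a unique time $\tilde\Pi>S+\varepsilon$ near $\Pi(T)$, at a height $\tilde R$ near $R(T)$. Both depend continuously on $(T,\psi)$. With $\pi$ denoting the nearest point projection onto $[T_-,T_+]$, the map
\[
(T,\psi)\mapsto\big(\pi(T+H-\tilde R),\ W(\tilde\Pi+\cdot)-W(\tilde\Pi)+W^0\big)
\]
sends $[T_-,T_+]\times\mathcal K$ continuously into itself. By Schauder's theorem it has a fixed point.

By \eqref{sign}, the fixed point has $T\ne T_\pm$. Hence $\tilde R=H$, so $W(\tilde\Pi)=W^0$ and $W(\tilde\Pi+\cdot)=\psi$. The periodic extensions of $\tau$ and $W$ from $[0,\tilde\Pi]$ are the required delay and solution.

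Finally, $\max\tau\le\mu T_1+\varepsilon\le T_1$. For $\gamma\in[1/3,1/2)$, conditions \eqref{H} follow from $H\ge K$ and $T_1\ge KH$ with a constant $K=K(m,a,\mu,\eta)$. By \eqref{const}, these can be met with $\ln H=O(1/(1-2\gamma))=O(1/\Delta)$. Since $T_1\le H^2$, the last assertion follows. $\square$

\medskip
Next we prove a matching stability result, which goes beyond the range $b<a\sqrt{1-\mu}$ of the quadratic estimate.

\begin{thm}\label{thm:2}
Let $\kappa=0$. There is a constant $c_*>0$, depending only on $m,a,\mu$, with the following property. If $\ot\ge3$, $0\le b<a$ and
\[
b\le a\sqrt{1-\mu}+\frac{c_*}{\ln\ot},
\]
then the equilibrium of \eqref{PP} is globally stable for every delay satisfying \eqref{tau}.
\end{thm}
\textbf{Proof.}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m,a,\mu$. Besides $x=v-1$ and $y=x\circ\phi$, we use
\[
z=u-\ou,\qquad f=by-ax,\qquad D=f^2+(\dot\phi-\delta)y^2\ge0 .
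\]
System \eqref{PP} reads
\begin{equation}\label{log}
\frac d{dt}\ln u=-x,\qquad\frac d{dt}\ln v=z+f,
\end{equation}
and \eqref{dV} gives
\begin{equation}\label{LK}
\frac d{dt}\Big(V+\frac a2\int_{\phi(t)}^tx^2\Big)=-\frac{f^2}{2a}-\frac a2(\dot\phi-\delta)y^2+\frac{b^2-a^2\delta}{2a}\,y^2 .
\end{equation}
The main task is to show that the dissipation $D$ is, on average, at least $cx^2/\ln\ot$.

\emph{Step 1: a local estimate.} There is $\nu_0>0$ such that, for every interval $I$ of length at least $\delta$,
\begin{equation}\label{obs}
\alpha^2:=\int_I(x^2+f^2)\le\nu_0\quad\Longrightarrow\quad\sup_I(|x|+|z|)\le C\alpha .
\end{equation}
It suffices to treat $I=[t_0,t_0+\delta]$. By \eqref{log}, for $s,t\in I$ both
\[
|z(t)-z(t_0)|\quad\text{and}\quad|\ln v(t)-\ln v(s)-(t-s)z(t_0)|
\]
are at most $C\alpha(1+|z(t_0)|)$. Choose $s$ and $t$ in the first and last thirds of $I$ with $|x(s)|,|x(t)|\le C\alpha$. This yields $|z(t_0)|\le C\alpha(1+|z(t_0)|)$. For small $\nu_0$ we get $|z(t_0)|\le C\alpha$, and the two bounds then give \eqref{obs}.

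By \eqref{obs}, the solution converges to the equilibrium if $x,f\in L_2(0,\infty)$. For $\Delta<0$ this follows at once from \eqref{LK}. From now on $\Delta\ge0$, and $c_*$ is so small that $b\le a\delta^{2/5}$.

\emph{Step 2: the solution stays in a compact subset of the open quadrant, and}
\begin{equation}\label{apriori}
\limsup_{t\to\infty}v(t)\le C\ot^{\,5}.
\end{equation}
Choose $\beta\in(0,a)$ and $0<\lambda_0\le\min\{m,1\}$ with $\beta^3e^{-\lambda_0}\ge a^3\delta^{1/5}$. Put $\lambda=\lambda_0/\ot$ and
\[
E=\frac{v^2}2+\frac\beta3\int_{\phi(t)}^te^{-\lambda(t-s)}v(s)^3ds,\qquad F=u+\sqrt{2E}\ge v .
\]
Young's inequality gives $bv^2v(\phi)\le\frac{2\beta}3v^3+\frac\beta3(b/\beta)^3v(\phi)^3$, and $(b/\beta)^3\le\dot\phi\,e^{-\lambda\tau}$. Hence
\begin{equation}\label{dE}
\dot E+\lambda E+(a-\beta)v^3\le(u-m/2)v^2,\qquad \dot F\le-\lambda F/2+2u .
\end{equation}
Fix a finite interval $[0,t_*]$, and let $U$ be the maximum of $1+u$ on it. Set $B=\ot^{\,4/3}U^{2/3}$, and let $C$ depend, for the moment, on the solution as well. By \eqref{dE}, $F\le C\ot U$, and in particular $\ln u,\ln v\le CB$. We examine three kinds of maximal subintervals. Each of them starts at $0$ or at the level that defines it.

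(a) If $u\le m/2$ on $[t_0,t_1]$, then \eqref{dE} gives $\int_{t_0}^{t_1}e^{\lambda(s-t_0)}v^3ds\le CE(t_0)\le C(\ot U)^2$. By H\"older's inequality, $\int_{t_0}^{t_1}v\le CB$. Thus $\ln u(t)\ge\ln u(t_0)+t-t_0-CB$ on this interval. It follows that $\ln u\ge-CB$ on $[0,t_*]$, and that $t_1-t_0\le CB$.

(b) Where $v\le1/2$, we have $\frac d{dt}\ln u\ge1/2$. Such an interval has length at most $CB$ by (a). On it $\frac d{dt}\ln v\ge-m-a$, so $\ln v\ge-CB$ on $[0,t_*]$.

(c) Where $u\ge2(m+a)$, we have
\[
\frac d{dt}(u-2\ln v)\le-(u-2m)-v(u-2a)\le-2a .
\]
By (b), $u\le CB$ on $[0,t_*]$, and such an interval has length at most $CB$.

Consequently $U\le CB$, that is, $U\le C\ot^{\,4}$, independently of $t_*$. This proves the compactness assertion, and shows that the intervals in (a)--(c) have bounded lengths.

Now repeat the estimates for large times, with $U=1+\limsup u$. Eventually $F\le5U/\lambda$, and all the intervals involved start at late times, at their defining levels. The constants then depend only on $m,a,\mu$. We obtain $U\le C\ot^{\,4}$ and \eqref{apriori}.

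After a shift of time, we may assume that the equation and the bound $v\le C\ot^{\,5}$ hold on $[-\ot,\infty)$. Below, integrals without limits are taken over $[0,N]$ with an integer $N$. The symbol $O(1)$ denotes quantities that are bounded in $N$, but may depend on the solution. By \eqref{LK} and $\delta\int y^2\le\int x^2+O(1)$,
\begin{equation}\label{energy}
\int D\le C\Delta\int x^2+O(1).
\end{equation}

\emph{Step 3: small oscillations dissipate.} There is $0<\nu<\min\{1,\nu_0\}$, depending only on $m,a,\mu$, such that for every unit interval $I\subset[0,\infty)$,
\begin{equation}\label{small}
\int_Ix^2\le\nu\quad\Longrightarrow\quad\int_Ix^2\le C\Big(\int_ID+\int_{\phi(I)}D\Big).
\end{equation}
Suppose not. Then there is a sequence of coefficients $b\in[a\sqrt\delta,a\delta^{2/5}]$, delays and solutions for which, after translation to $I=[0,1]$,
\[
0<\alpha^2:=\int_Ix^2\to0,\qquad\int_ID+\int_{\phi(I)}D=o(\alpha^2).
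\]
We suppress the index and pass to subsequences freely. In particular, $b$ and $\ou$ converge, and we use the same letters for their limits.

We have $\int_{\phi(I)}x^2=\int_I\dot\phi\,y^2\le\int_I(\delta y^2+D)=O(\alpha^2)$. By \eqref{obs}, $x$ and $z$ are $O(\alpha)$ on both $I$ and $\phi(I)$. Since $\dot x=v(z+f)$ and $\dot z=-ux$, the Arzel\`a-Ascoli theorem gives $x/\alpha\to X$ uniformly on $I$, where $\ddot X=-\ou X$ and $X\not\equiv0$. Moreover, $y/\alpha\to(a/b)X$ in $L_2(I)$ and almost everywhere. Fix a point $t_0\in(0,1)$ of convergence with $X(t_0)\ne0$.

Let $0<s_0\le\delta(1-t_0)$, so that $[\phi(t_0),\phi(t_0)+s_0]\subset\phi(I)$. As above, $x(\phi(t_0)+s)/\alpha\to Y(s)$ uniformly on $[0,s_0]$, where $\ddot Y=-\ou Y$ and $Y(0)=(a/b)X(t_0)\ne0$. Decrease $s_0$ so that $Y$ has no zero on $[0,s_0]$. As long as $t\ge t_0$ and $\phi(t)\le\phi(t_0)+s_0$, the ratio $|y(t)|/\alpha$ is bounded away from zero, and hence
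\[
\int_{t_0}^t(\dot\phi-\delta)=O\Big(\alpha^{-2}\int_ID\Big)=o(1).
\]
Since $\delta<1$, it follows that $\phi(t_0+s)-\phi(t_0)\to\delta s$ on $[0,s_0]$. Therefore $Y(\delta s)=(a/b)X(t_0+s)$ on this interval. Differentiating twice at $s=0$ gives $\delta^2=1$, a contradiction.

\emph{Step 4: large oscillations dissipate.} Put $I_j=[j,j+1]$ and
\[
J=\sum_{j=0}^{N-1}\min\Big\{\int_{I_j}x^2,\ \nu\Big\},\qquad r=\frac{\sqrt\nu}2,\qquad g(x)=\min\{x^2,r^2\}.
\]
Then $\int g(x)\le J$. We claim that
\begin{equation}\label{J}
J\le C\int D+O(1).
\end{equation}
Let $\ell$ be the measure of $\{t\in[0,N]:|x(t)|\ge r\}$. If $\int_{I_j}x^2>\nu$, then $|x(t)|>2r$ at some $t\in I_j$. Recall that $\frac d{dt}\ln v\ge-\ou+f$. Thus, for a small $c$, either $\int_{t-c}^{t+c}f^2\ge c$, or $x\ge r$ on $[t,t+c]$, or $x\le-r$ on $[t-c,t]$. So the number of these indices $j$ is at most $C(\ell+\int D)+O(1)$. To the other intervals we apply \eqref{small}, noting that the intervals $\phi(I_j)$ do not overlap. We obtain
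\begin{equation}\label{Jl}
J\le C\ell+C\int D+O(1).
\end{equation}

To estimate $\ell$, change variables:
\[
\int g(x)=\int\dot\phi\,g(y)+O(1)\le\delta\int g(y)+\int D+O(1).
\]
The function $\sqrt g$ is $1$-Lipschitz, $y=(ax+f)/b$, and $a\sqrt\delta\le b$. Therefore
\[
\delta g(y)\le\min\{x^2,\delta r^2\}+C|f|\sqrt{g(x)}+Cf^2 .
\]
The difference $g(x)-\min\{x^2,\delta r^2\}$ is nonnegative, and equals $\mu r^2$ if $|x|\ge r$. Hence $\ell\le C(J\int D)^{1/2}+C\int D+O(1)$. Inserting this into \eqref{Jl} and applying Young's inequality proves \eqref{J}.

\emph{Step 5: the peaks.} Write $x_\pm=\max\{\pm x,0\}$, and similarly for $y$ and $z$. By \eqref{log}, $xz_+$ is the time derivative of a function of $u$, and $x_-(z+f)$ is that of a function of $v$. By Step 2, their integrals are $O(1)$. Thus
\[
\int x_+z_+=\int x_-z_++O(1)=\int x_-(z_--f)+O(1).
\]
Since $x_-\le1$ and $z_-\le\ou$, the contribution of $I_j$ to the last integral is at most $C(1+\int_{I_j}f^2)$. If $\int_{I_j}(x^2+f^2)\le\nu$, then it is at most $C\int_{I_j}(x^2+f^2)$ by \eqref{obs}. Consequently
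\begin{equation}\label{xz}
\int x_+z_+\le C\Big(J+\int D\Big)+O(1).
\end{equation}

Let $p=2+1/\ln\ot\in(2,3)$. Then $x_+^{p-2}\le C$ by Step 2. The integral of $x_+^{p-1}(z+f)$ is again $O(1)$, and Young's inequality gives
\[
x_+^{p-1}y\le\delta^{-1/p}\Big(\frac{p-1}p\,x_+^p+\frac1p\,\dot\phi\,y_+^p\Big).
\]
It follows that
\[
(a-b\delta^{-1/p})\int x_+^p\le C\int x_+z_++O(1).
\]
If $c_*$ is small, then
\[
a-b\delta^{-1/p}=a(1-\delta^{1/2-1/p})-\Delta\delta^{-1/p}\ge\frac{a\mu}{6\ln\ot}-\frac\Delta{\sqrt\delta}\ge\frac{a\mu}{12\ln\ot}.
\]
As $x>-1$, we have $x^2\le x_+^p+r^{-2}g(x)$. Combining these estimates with \eqref{xz}, \eqref{J} and \eqref{energy}, we arrive at
\[
\int x^2\le C\ln\ot\int D+O(1)\le C\Delta\ln\ot\int x^2+O(1).
\]
Choose $c_*$ with $Cc_*<1$. Then $x\in L_2(0,\infty)$, hence also $f\in L_2(0,\infty)$, and Step 1 completes the proof. $\square$

\medskip
Let $\ot_{\max}$ be the supremum of the bounds $\ot$ for which \eqref{PP} is globally stable for every delay satisfying \eqref{tau}. This is the true maximum allowable delay bound, independent of any method of proof. Theorems \ref{thm:1} and \ref{thm:2} immediately give the following.

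\begin{cor}\label{cor}
Let $\kappa=0$ and $0\le b<a$. Then $\ot_{\max}=\infty$ if and only if $b\le a\sqrt{1-\mu}$. Moreover, there are positive constants $c,C,\Delta_0$, depending only on $m,a,\mu$, such that
\[
e^{c/\Delta}\le\ot_{\max}\le e^{C/\Delta}\qquad\text{if}\quad 0<\Delta=b-a\sqrt{1-\mu}\le\Delta_0 .
\]
\end{cor}

Now we return to the LMI. Case (b) below satisfies every assumption of \cite[Theorem 2]{KG}, including $\rho_i>0$, with $\theta$ in place of $1-\mu$.

\begin{thm}\label{thm:3}
Let $0<\mu<1$ and $\theta>1-\mu$. There is a system \eqref{VL}, with $\sigma=0$ and one nonzero entry in $A^d$, which satisfies $L(\theta)$ and has a nonconstant positive periodic solution for a smooth positive periodic delay with $|\dot\tau|\le\mu$. It can be taken to be either
\begin{itemize}
\item[(a)] a predator-prey system with $n=2$ and $\rho_2<0<\rho_1$, or
\item[(b)] a competitive system with $n=3$, and $\rho_i>0$, $a_{ij}>0$, $a^d_{ij}\ge0$ for all $i,j$.
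\end{itemize}
In both cases the equilibrium is globally stable for every constant delay, and the variational system at the equilibrium is exponentially stable for the periodic delay.
\end{thm}
\textbf{Proof.}
We may assume that $\theta<1$. Fix $m,a>0$, $a\sqrt\delta<b<a\sqrt\theta$ and $\eta=\min\{\mu,1/\theta-1\}$. We take $P=I$. The weights $q_{ij}$ belonging to zero entries of $A^d$ can be omitted from \eqref{Psi}. Indeed, if the remaining form is negative definite in its own variables, then so is the full form for small positive values of these weights.

(a) System \eqref{PP} has $A=\left[\begin{smallmatrix}\kappa&1\\-1&a\end{smallmatrix}\right]$ and $a^d_{22}=-b$. With $q_{22}=a/2$,
\[
\Psi_\theta=-\kappa x_1^2-\frac a2x_2^2+bx_2y_{22}-\frac{a\theta}2y_{22}^2 .
\]
This is negative definite for every $\kappa>0$, because $b^2<a^2\theta$. Theorem \ref{thm:1} provides the periodic solution.

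(b) We add a fast competitor whose deviation from equilibrium is close to $-x_2$. Let
\[
A=\begin{bmatrix}\kappa+2\varepsilon&3&2\\1&a+2/\varepsilon&2/\varepsilon\\2&2/\varepsilon&2/\varepsilon\end{bmatrix},\qquad a^d_{23}=b,\qquad u^*=(\ou,1,\varepsilon^{-2})^T,
\]
and $\rho=(A+A^d)u^*$. The sign conditions are clear. Put $x=u-u^*$ and $\zeta=2(\varepsilon x_1+x_2+x_3)/\varepsilon$. With $q_{23}=a/2$ and $\omega=\sqrt\varepsilon\,\zeta$, we have
\[
\Psi_\theta=-\kappa x_1^2-ax_2^2-\frac{\omega^2}2-bx_2y_{23}+\frac a2\Big(x_2+\varepsilon x_1-\frac{\sqrt\varepsilon\,\omega}2\Big)^2-\frac{a\theta}2y_{23}^2 .
\]
For fixed $\kappa>0$, this tends to a negative definite form in $(x_1,x_2,\omega,y_{23})$ as $\varepsilon\to0$. So $L(\theta)$ holds for small $\varepsilon$.

In the variables $(u_1,u_2,\zeta)$ the system is
\begin{align*}
\dot u_1&=u_1[1-u_2-\kappa x_1-\varepsilon\zeta],\\
\dot u_2&=u_2\big[-m+u_1-au_2+bu_2(\phi)-\zeta+b\varepsilon\big(x_1(\phi)-\zeta(\phi)/2\big)\big],\\
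\tfrac\varepsilon2\dot\zeta&=-u_3\zeta+\varepsilon\dot u_1+\dot u_2,\qquad\text{where}\quad u_3=\varepsilon^{-2}-x_2-\varepsilon x_1+\varepsilon\zeta/2 .
\end{align*}
We repeat Step 4 of the proof of Theorem \ref{thm:1} with the same $\varepsilon$ and $W=(u_1,u_2)$. The initial functions get a third component $\zeta$, which is $\varepsilon^{-3}$-Lipschitz and satisfies $|\zeta|\le\varepsilon$. They still form a compact convex set.

As long as $W\in\Omega$ and $|\zeta|\le\varepsilon$, the first two equations differ from \eqref{PP} by $O(\varepsilon)$, and $\varepsilon^{-2}/2\le u_3\le2\varepsilon^{-2}$. For small $\varepsilon$ this implies $|\dot\zeta|\le\varepsilon^{-3}$, and $\zeta\dot\zeta<0$ whenever $|\zeta|=\varepsilon$. Hence the bound $|\zeta|\le\varepsilon$ persists, and \eqref{close} holds on all of $[0,t_*]$. We extend the fixed point map by the component $\zeta(\tilde\Pi+\cdot)$. Schauder's theorem then gives a positive periodic solution, as before, for all small $\kappa$ and $\varepsilon$. It remains to fix first $\kappa>0$ and then $\varepsilon$.

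In both cases $L(1)$ holds, so the equilibrium is globally stable for constant delays by \cite[Theorem 2]{KG}. For the variational system we differentiate the equation, a device used in \cite{AG}. If $x$ solves that system, then for $t>\ot$ the function $\xi=\dot x$ satisfies
\[
\dot\xi_i=-u_i^*\sum_j(a_{ij}\xi_j+a^d_{ij}y_{ij}),\qquad y_{ij}=\dot\phi\,\xi_j(\phi).
\]
Since $\dot\phi\le1+\eta\le1/\theta$, we have $\dot\phi\,\xi_j(\phi)^2\ge\theta y_{ij}^2$. Therefore the functional
\[
\mathcal W=\sum_i\frac{\xi_i^2}{2u_i^*}+\sum_{i,j}q_{ij}\int_{\phi(t)}^te^{-\lambda(t-s)}\xi_j(s)^2ds
\]
satisfies $\dot{\mathcal W}+\lambda\mathcal W\le\Psi_\theta(\xi,y)+O(\lambda)(|\xi|^2+|y|^2)\le0$ for small $\lambda>0$. Thus $\xi$ decays exponentially, and so does
\[
(A+A^d)x=-(U^*)^{-1}\xi+A^d\int_{\phi(t)}^t\xi .
\]
Substituting $y_{ij}=x_j$ in $\Psi_1$ shows that $A+A^d$ is invertible. Hence $x$ decays exponentially. $\square$

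\begin{rem}
Adding uncoupled logistic species gives counterexamples for every larger $n$. Theorem \ref{thm:3} also shows that the restriction $\mu<1$ cannot be traded for a stronger LMI of the same form. Given any $\theta>0$, choose $\mu\in(0,1)$ with $1-\mu<\theta$. Then we see that $L(\theta)$ does not ensure global stability for all bounded delays with $|\dot\tau|<1$.
\end{rem}

Among noise-free systems, the numbers of species in Theorem \ref{thm:3} are the smallest possible: two in general, and three for competitive systems. This follows from the classical diagonal dominance argument (see e.g. \cite{Kuang}), which we include for completeness.

\begin{thm}\label{thm:4}
Let $\sigma=0$, and let either $n=1$, or $n=2$ and $a_{12}a_{21}\ge0$. Then $L(1)$ implies global stability for all bounded continuous delays.
\end{thm}
\textbf{Proof.}
Define the matrix $Z$ by $Z_{ii}=a_{ii}-|a^d_{ii}|$ and $Z_{ij}=-|a_{ij}|-|a^d_{ij}|$ for $i\ne j$. Let $\xi\ge0$, $\xi\ne0$. By the sign assumption, the signs in $x_i=\pm\xi_i$ and $y_{ij}=\pm\xi_j$ can be chosen so that $\Psi_1(x,y)=-\xi^TPZ\xi$. Thus $\xi^TPZ\xi>0$. By the Perron-Frobenius theorem, the eigenvalue of $Z$ with the least real part is real and has a nonnegative eigenvector, so it is positive. Hence $Z$ is a nonsingular M-matrix, and there is a positive vector $h$ with $Zh>0$.

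Let $x=u-u^*$ and $G=\max_i|x_i|/h_i$. If $G$ reached a level $G_0$ above its initial values for the first time, in the component $i$, then $\frac d{dt}|x_i|\le-u_iG_0(Zh)_i<0$ there, which is impossible. So $\ell=\limsup G$ is finite. We can write
\[
\frac d{dt}\ln u_i=-a_{ii}x_i+f_i,\qquad\limsup|f_i|\le\ell\,(a_{ii}h_i-(Zh)_i).
\]
Comparison with logistic equations gives $\limsup|x_i|\le\ell\,(h_i-(Zh)_i/a_{ii})$ for every $i$. This forces $\ell=0$. $\square$

\begin{rem}
Our counterexamples have $\sigma=0$, which \cite[Theorem 2]{KG} allows. We do not decide whether the factor can be improved under the additional assumption that all $\sigma_{ii}$ are positive. Two species predator-prey systems with both $\rho_i>0$ are not covered either.
\end{rem}

\section{Numerical examples}

\textbf{Example 1}. Consider \eqref{PP} with $m=a=1$, $b=1/2$ and $\kappa=0$. By Corollary \ref{cor}, $\ot_{\max}=\infty$ exactly when $\mu\le3/4$. For $\mu=\eta=15/16$ we have $\gamma=1/4$, $k=2$, $M=3$ and $c_0=1/6$. The value $H=3\cdot10^4$ gives $T_1=10^8/48$ and satisfies \eqref{H}. Hence $\ot_{\max}\le\mu T_1<2\cdot10^6$. We have not tried to optimize this bound. If $b$ is raised to $0.99$, then $\ot_{\max}$ is finite for every $\mu>0.0199$, although no constant delay destroys global stability.

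\textbf{Example 2}. Theorem \ref{thm:3} concerns the criterion as a whole, and for a particular system the factor may be unnecessary. Take the matrices $A$ and $A^d$ of \cite[Example 1]{KG}, without noise and distributed delays. The matrix in the proof of Theorem \ref{thm:4} is
\[
Z=\begin{bmatrix}1.5&-1.2&-0.1\\-0.9&1.9&-0.5\\-0.1&-1&1.7\end{bmatrix},
\]
with row sums $0.2$, $0.5$ and $0.6$. The second part of that proof is valid for every $n$, and applies with $h=(1,1,1)^T$. So the positive equilibrium is globally stable for all bounded continuous delays. On the other hand, $L(\theta)$ requires $\theta>(a^d_{33}/a_{33})^2=0.1024$, so $L(1-\mu)$ fails for $\mu\ge0.8976$. By Theorem \ref{thm:3}, an improvement of this kind has to use more about the system than the feasibility of $L(\theta)$.

\end{document}
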